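\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{\Alph{assumption}}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algo}{Algorithm}
\renewcommand{\labelenumi}{\textup{(\roman{enumi})}}
\newcommand{\HH}{\mathcal H}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\avg}{\frac1n\sum_{i=1}^n}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\ran}{ran}

\title{\bfseries Optimal Complexity of Splitting Methods\\ for Composite Nonconvex Inclusions}
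\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the dimension-free complexity of splitting methods for the average of $n\ge2$ nonsmooth $\rho$-weakly convex functions plus a function with $\rho$-Lipschitz gradient. Suppose that the nonsmooth terms are $G$-Lipschitz and the initial gap is at most $\Delta$. For small $\eps$, reducing the KKT residual to $\eps$ takes $\Theta(\sqrt n\,\rho\Delta G^{1/2}\eps^{-5/2})$ resolvent and gradient evaluations with randomization, and $\Theta(n\rho\Delta G^{1/2}\eps^{-5/2})$ without it. The optimal residual after $N$ evaluations is therefore of order $N^{-2/5}$. Without the Lipschitz assumption, and with the gap measured term by term, the optimal order is $N^{-1/3}$. Both results follow from one theorem with separate tolerances for stationarity and consensus. That theorem also gives the optimal order $\eps^{-3}$ for Moreau stationarity in the Lipschitz case. The lower bounds hold in sufficiently high dimension, even when all nonsmooth terms are convex and the method uses adaptively chosen preconditioned or nonlinear resolvents.
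\end{abstract}

\noindent\textbf{Mathematics Subject Classification (MSC 2020):} 47J25, 65K10, 90C26, 90C60.

\section{Introduction}

Let $\HH$ be a real Hilbert space and $n\ge2$. We study the problem
\begin{equation}\label{P}
\text{find }x\in\HH\text{ such that }0\in\avg\partial f_i(x)+\nabla h(x),
\end{equation}
where each $f_i$ is $\rho$-weakly convex and is accessed through resolvents, and $\nabla h$ is $\rho$-Lipschitz. The associated objective is $F:=h+\frac1n\sum_if_i$. A splitting method evaluates different terms at different points, so its accuracy has two parts.

\begin{definition}\label{def:stat}
A point $x$ is \emph{$(\eps,\delta)$-stationary} if there are $x_i\in\HH$ and $y_i\in\partial f_i(x_i)$ such that
\[
\Big\lVert\nabla h(x)+\avg y_i\Big\rVert\le\eps,\qquad \avg\norm{x_i-x}^2\le\delta^2 .
\]
We say that $x$ has \emph{KKT residual} at most $\eps$ if it is $(\eps,\eps/\rho)$-stationary.
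\end{definition}

Alcantara, Dao and Takeda \cite{ADT} developed a general splitting framework for semimonotone inclusions, with operator-valued coefficients and preconditioned resolvents. Consider $\mu_i$-monotone operators together with cocoercive forward terms. Their Assumption~C then asks that all $\mu_i$ vanish or that $\sum_i\mu_i>0$. Under it, with suitable parameters, the residual is $o(N^{-1/2})$ after $N$ iterations \cite[Section~5.2]{ADT}. Later work \cite{Al,PR} uses semimonotonicity relative to a solution. A general nonconvex problem carries no such certificate. We ask what splitting can achieve for subdifferentials when $\sum_i\mu_i<0$, and whether preconditioning can restore the order $N^{-1/2}$.

\subsection{Problem classes and known rates}

If one of two terms is smooth, the Douglas--Rachford method keeps the order $N^{-1/2}$ without convexity \cite{LP,TP}. With several nonsmooth terms, the known dimension-free rates are slower.

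\paragraph{Bounded multipliers.}
For a Lipschitz weakly convex term, variable smoothing reaches a KKT residual $\eps$ in $O(\eps^{-3})$ steps \cite{BW}. For convex constraints under Slater-type conditions, accelerated penalty and augmented Lagrangian methods need $\widetilde O(\eps^{-5/2})$ steps \cite{KMM2,LMX}. The order $\eps^{-2}$ is known for polyhedral constraints, with a constant that depends on an error bound \cite{ZL}. For the gradient of the Moreau envelope, smoothing gives $\widetilde O(\eps^{-3})$ \cite{DP}.

\paragraph{No constraint qualification.}
For linearly constrained composite problems, the quadratic penalty method of \cite{KMM1} reaches a KKT residual $\eps$ in $O(\eps^{-3})$ steps.

\medskip
The assumptions in these works differ in detail. We prove that all three exponents, $5/2$, $3$ and $3$, are optimal for the corresponding versions of \eqref{P}.

\subsection{Contributions}

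\begin{enumerate}
\item Let $\kappa:=G/(\rho\delta)$. In the parameter range of Theorem~\ref{thm:main}, finding an $(\eps,\delta)$-stationary point requires at least a constant multiple of
\[
\frac{\rho\Delta}{\eps^2}\sqrt{n\kappa}\quad\text{(randomized)},\qquad
\frac{\rho\Delta}{\eps^2}\,n\sqrt{\kappa}\quad\text{(deterministic)}
\]
queries in high dimension. This is the main result. The method may have unlimited memory, and no linear span condition is imposed.
\item One algorithm, which uses only scalar resolvents, attains both bounds up to absolute constants when $\log\kappa\le\rho\Delta/\eps^2$. Preconditioning therefore does not improve the worst case.
\item No choice of coefficients in the explicit scheme of \cite{ADT} gives a worst-case residual below order $N^{-2/5}$ on this class (Corollary~\ref{cor:ADT}). This holds for every fixed $\rho>0$, however small.
\item The proof uses a new device. The usual way to slow down a method is to insert a long convex chain between consecutive steps of a nonconvex chain. A small consensus error can stretch that chain, which creates approximate KKT points that are easy to find. We add a capped concave term that makes a stretched chain unstable. It removes these points and raises the initial gap by only $O(G\delta)$, whatever the number of chains.
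\end{enumerate}

\subsection{Organization of the paper}

Section~\ref{sec:prelim} fixes the notation and the oracle model. Section~\ref{sec:main} states the algorithm and the main theorem. Section~\ref{sec:cons} gives consequences and comparisons. The lower bound is proved in Section~\ref{sec:lower} and the upper bound in Appendix~\ref{app:upper}.

\section{Preliminaries}\label{sec:prelim}

We write $t_+:=\max\{t,0\}$ and $[n]:=\{1,\dots,n\}$. A bar denotes an average over $i\in[n]$.

\subsection{Weakly convex functions}

A proper lower semicontinuous function $f$ is \emph{$\rho$-weakly convex} if $f+\frac\rho2\norm\cdot^2$ is convex. Its subdifferential is $\partial f:=\partial(f+\frac\rho2\norm\cdot^2)-\rho\Id$. For $0<\gamma<1/\rho$, let
\[
f^\gamma(x):=\min_{p}\Big\{f(p)+\frac1{2\gamma}\norm{p-x}^2\Big\},
\]
and let $\prox_{\gamma f}(x)=(\Id+\gamma\partial f)^{-1}x$ be the unique minimizer.

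\begin{fact}\label{fact:env}
Let $f$ be $\rho$-weakly convex and $\gamma\rho\le1/2$.
\begin{enumerate}
\item $f^\gamma$ is $2\rho$-weakly convex, and $f^\gamma-\frac1{2\gamma}\norm\cdot^2$ is concave. The gradient $\nabla f^\gamma(x)=(x-\prox_{\gamma f}x)/\gamma$ is $\gamma^{-1}$-Lipschitz and belongs to $\partial f(\prox_{\gamma f}x)$.
\item If $f$ is $G$-Lipschitz, then $\norm{\nabla f^\gamma}\le G$ and $f-\gamma G^2/2\le f^\gamma\le f$.
\item If $\tau>0$ and $(\gamma+\tau)\rho<1$, then $\prox_{\tau f^\gamma}(z)=z+\frac{\tau}{\gamma+\tau}(\prox_{(\gamma+\tau)f}(z)-z)$.
\end{enumerate}
\end{fact}

These properties are standard; see, e.g., \cite{BW}. The weak convexity in (i) holds because $f(p)+\frac1{2\gamma}\norm{p-x}^2+\rho\norm x^2$ is jointly convex. Part (iii) follows from the optimality conditions.

\subsection{Splitting methods}

A \emph{query} consists of an index $i\in[n]$ and one of the following:
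\begin{enumerate}
\item a point $x\in\HH$;
\item a continuous map $K:\HH\to\HH$ and a flag $\chi\in\{0,1\}$. These determine $x$ through
\begin{equation}\label{eq:oracle}
0\in Kx+\partial f_i(x)+\chi\nabla h(x).
\end{equation}
\end{enumerate}
In (ii), $K-(1+\chi)\rho\Id$ must be strongly monotone. When the $f_i$ are known to be convex, we only ask this of $K-\chi\rho\Id$. In either case \eqref{eq:oracle} has exactly one solution. The oracle returns $x$ and the germs of $f_i$ and $h$ at $x$. In particular, it returns their values and subdifferentials.

The choice $Kx=(Dx-z)/\gamma$ gives the preconditioned resolvents of \cite{ADT}. Nonlinear maps $K$ give warped resolvents \cite{BC}.

A \emph{splitting method} chooses its queries and its output from the previous answers and, if it is randomized, from a random seed. All resulting points are assumed measurable. There is no other restriction.

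\section{Proposed algorithm and main theorem}\label{sec:main}

\begin{assumption}\label{ass}
Each $f_i$ is $\rho$-weakly convex, $\nabla h$ is $\rho$-Lipschitz, and one of the following holds.
\begin{description}
\item[Case I.] Each $f_i$ is $G$-Lipschitz, and $F(0)-\inf F\le\Delta$.
\item[Case II.] The $f_i$ may take the value $+\infty$, and $F(0)-\inf h-\frac1n\sum_i\inf f_i\le\Delta$. In this case we \emph{define} $G:=\Delta/\delta$.
\end{description}
\end{assumption}

In both cases $\kappa:=G/(\rho\delta)$, and the constants are known to the method.

\subsection{Reformulation and algorithm}

Choose a batch size $b\in\{1,n\}$ and put
\[
s:=\frac nb,\quad \gamma:=\frac{\delta}{32G},\quad L:=\frac1\gamma+3\rho,\quad
\tau:=\frac1{\sqrt{sL\rho}},\quad \beta:=\sqrt{\frac{sL}\rho}.
\]
The smoothed objective is a difference of convex functions:
\[
F_\gamma:=h+\avg f_i^\gamma=\bar\varphi-\psi,\qquad
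\varphi_i:=f_i^\gamma+\tfrac{3\rho}2\norm\cdot^2,\qquad
\psi:=\tfrac{3\rho}2\norm\cdot^2-h .
\]
The state of the algorithm is $u=(x,g_1,\dots,g_n)$, with $\norm u^2:=\norm x^2+\frac1{L\rho n}\sum_i\norm{g_i}^2$.

A \emph{step with anchor $z$} draws a set $I\subseteq[n]$ of size $b$ uniformly and computes
\begin{equation}\label{eq:step}
q_i:=x+\tau\big(g_i-\bar g+\nabla\psi(z)\big),\qquad x_i:=\prox_{\tau\varphi_i}(q_i)\qquad(i\in I).
\end{equation}
It then replaces $g_i$ by $(q_i-x_i)/\tau$ for $i\in I$, and $x$ by $\frac1b\sum_{i\in I}x_i$. This is a Point-SAGA step \cite{CR,De} for $\bar\varphi-\ip{\nabla\psi(z)}\cdot$.

\begin{algo}\label{alg}
Let $u_0:=(0,\nabla\varphi_1(0),\dots,\nabla\varphi_n(0))$ and $T:=\lceil 70000\rho\Delta/\eps^2\rceil$.
\begin{enumerate}
\item For $t=0,\dots,T-1$, let $z_t$ be the first component of $u_t$. Obtain $u_{t+1}$ from $u_t$ by $\lceil15\beta\rceil$ steps with anchor $z_t$.
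\item If $b=1$, draw $t\in\{0,\dots,T-1\}$ uniformly. If $b=n$, choose $t$ minimizing $\norm{u_{t+1}-u_t}$.
\item From $u_t$, take $\lceil2\beta\log(2L^2/\rho^2)\rceil$ new steps with anchor $z_t$. Return the first component.
\end{enumerate}
\end{algo}

\subsection{Main theorem}

\begin{theorem}[Optimal complexity]\label{thm:main}
There are absolute constants $c,C>0$ such that the following holds in both cases of Assumption~\ref{ass}. Let $n\ge2$ and
\begin{equation}\label{eq:range}
\eps^2/\rho\le G\delta\le\Delta,\qquad \rho\Delta\ge C\eps^2,\qquad \kappa\ge Cn .
\end{equation}
Put $\nu:=\sqrt n$ for randomized methods and $\nu:=n$ for deterministic methods.
\begin{enumerate}
\item \emph{(Lower bound.)} There is an integer $d$, depending only on the parameters, with the following property. Let $\dim\HH\ge d$, and let a splitting method make at most
\[
c\,\nu\sqrt\kappa\;\frac{\rho\Delta}{\eps^2}
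\]
queries. Then there is an instance on which, with probability at least $9/10$, the output is farther than $\eps/\rho$ from every $(\eps,\delta)$-stationary point. In this instance each $f_i$ is convex and $G$-Lipschitz, $f_i\ge f_i(0)=0$, and $h(0)-\inf h\le\Delta$.
\item \emph{(Upper bound.)} In every $\HH$, Algorithm~\ref{alg} makes at most
\[
C\,\nu\sqrt\kappa\,\Big(\frac{\rho\Delta}{\eps^2}+\log\kappa\Big)
\]
queries. For $b=1$, its output is $(\eps,\delta)$-stationary with probability at least $1/2$. For $b=n$, it is deterministic and its output is always $(\eps,\delta)$-stationary.
\end{enumerate}
\end{theorem}

\section{Consequences}\label{sec:cons}

\subsection{Optimal rates}

By \emph{complexity} we mean the least number of queries with which, in every Hilbert space, some method succeeds on every instance with probability at least $1/2$. In Case~I, the \emph{Moreau residual} of $x$ is $4\rho\norm{x-\prox_{F/(4\rho)}x}$.

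\begin{corollary}\label{cor:rates}
Fix $n,\rho,\Delta$ and, in Case~I, $G$. For all sufficiently small $\eps$, the complexities are as follows, up to absolute constants.
\begin{center}
\upshape
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{llll}
\toprule
Class & Target & Randomized & Deterministic\\
\midrule
Case I & KKT residual $\le\eps$ & $\sqrt n\,\rho\Delta G^{1/2}\eps^{-5/2}$ & $n\rho\Delta G^{1/2}\eps^{-5/2}$\\
Case II & KKT residual $\le\eps$ & $\sqrt n\,(\rho\Delta)^{3/2}\eps^{-3}$ & $n(\rho\Delta)^{3/2}\eps^{-3}$\\
Case I & Moreau residual $\le\eps$ & $\sqrt n\,\rho\Delta G\eps^{-3}$ & $n\rho\Delta G\eps^{-3}$\\
\bottomrule
\end{tabular}
\end{center}
\end{corollary}

\begin{proof}
Take $\delta=\eps/\rho$ in the first two rows and $\delta=\eps^2/(\rho G)$ in the third. Then $\kappa$ equals $G/\eps$, $\rho\Delta/\eps^2$ and $G^2/\eps^2$, respectively. For small $\eps$, condition \eqref{eq:range} holds and $\log\kappa\le\rho\Delta/\eps^2$. This proves the first two rows.

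For the third row, let $p:=\prox_{F/(4\rho)}x$. If the Moreau residual is at most $\eps$, then $p$ is $(\eps,0)$-stationary and $\norm{p-x}\le\eps/(4\rho)$. Hence Theorem~\ref{thm:main}(i) applies.

Conversely, let $x$ be $(\eps,\delta)$-stationary. The subgradient inequalities at the $x_i$, together with $\norm{y_i}\le G$, give
\[
F(p)\ge F(x)-\eps\norm{p-x}-\tfrac{3\rho}2\norm{p-x}^2-2G\delta-\rho\delta^2 .
\]
Also $F(p)+2\rho\norm{p-x}^2\le F(x)$ and $\rho\delta\le G$. Thus $\frac\rho2\norm{p-x}^2\le\eps\norm{p-x}+3\eps^2/\rho$, so the Moreau residual is at most $16\eps$. Apply Theorem~\ref{thm:main}(ii) with $\eps/16$ in place of $\eps$.
\end{proof}

\subsection{The semimonotone splitting framework}

If the $f_i$ are convex, \eqref{P} reads $0\in\sum_iA_ix+Bx$ with
\[
A_i:=(\partial f_i-\rho\Id)/n,\qquad B:=\nabla h+\rho\Id .
\]
Here $B$ is $\frac1{2\rho}$-cocoercive, and the monotonicity moduli of the $A_i$ add up to $-\rho$. Let $\Omega$ be the diagonal of $\HH^n$. The explicit scheme \cite[Algorithm~3]{ADT}, with its own stepsize $\gamma$, is
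\begin{equation}\label{eq:ADT}
\mathbf M\mathbf z^N\in\gamma\mathbf A\mathbf x^N+\gamma\mathbf PB(\mathbf R\mathbf x^N)+\mathbf L\mathbf x^N,\qquad
\mathbf z^{N+1}=\mathbf z^N-\lambda_N\mathbf M^*\mathbf x^N ,
\end{equation}
where $\mathbf A=\operatorname{diag}(A_1,\dots,A_n)$. The coefficients are bounded linear operators with $\ran\mathbf M=\Omega^\perp$ and $\mathbf L\Omega\subseteq\Omega^\perp$. Both $\mathbf P^*$ and $\mathbf R$ map $(x,\dots,x)$ to $x$. A triangular structure reduces each iteration to $n$ preconditioned resolvents and one evaluation of $B$.

\begin{corollary}\label{cor:ADT}
Let $\dim\HH=\infty$ and fix $\rho,G,\Delta>0$. Fix the coefficients, parameters and starting point in \eqref{eq:ADT} independently of the instance, with each $\gamma^{-1}L_{ii}-\frac\rho n\Id$ strongly monotone. Then there is $c'>0$ such that, for every large $N$, some Case~I instance with convex $f_i$ satisfies $\norm{\mathbf M^*\mathbf x^N}\ge c'N^{-2/5}$.
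\end{corollary}

\begin{proof}
Computing $\mathbf x^N$ takes at most $(n+1)(N+1)$ queries. Let $\bar x$ be the mean of its components, and let $\mathbf e$ be its projection onto $\Omega^\perp$. Summing the components of the inclusion in \eqref{eq:ADT} gives $y_i\in\partial f_i(x_i^N)$ with
\[
\bar y+\nabla h(\bar x+\mathbf R\mathbf e)+\rho\mathbf R\mathbf e=-\gamma^{-1}\textstyle\sum_i(\mathbf L\mathbf e)_i .
\]
Since $\ran\mathbf M$ is closed, $\norm{\mathbf e}=O(\norm{\mathbf M^*\mathbf x^N})$. Thus $\bar x$ has KKT residual $O(\norm{\mathbf M^*\mathbf x^N})$, with a constant independent of the instance. Apply Theorem~\ref{thm:main}(i) with $\delta=\eps/\rho$.
\end{proof}

\subsection{Nonconvex--concave games}

Let $Y\subseteq\HH$ be the closed ball of radius $D$ about $0$. Let $\Phi(x,y)$ be concave in $y$ with $L_0$-Lipschitz gradient, and suppose that $\max_Y\Phi(0,\cdot)-\inf_x\max_Y\Phi(x,\cdot)\le\Delta$.

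\begin{corollary}\label{cor:game}
Fix $L_0,D,\Delta$. For small $\eps$ and large $\dim\HH$, every randomized first-order method needs $\Omega(L_0^{3/2}D^{1/2}\Delta\,\eps^{-5/2})$ evaluations in the worst case to find, with probability $1/2$, a pair $(x,y)\in\HH\times Y$ with
\[
\norm{\nabla_x\Phi(x,y)}\le\eps,\qquad\dist(\nabla_y\Phi(x,y),N_Y(y))\le\eps .
\]
\end{corollary}

\begin{proof}
Let $n=2$, $\rho=L_0/4$ and $G=\rho D$. For an instance as in Theorem~\ref{thm:main}(i), put $E_i:=(f_i+h)^{1/(2\rho)}$ and
\[
\Phi(x,y):=\tfrac12E_1(x+y)+\tfrac12E_2(x-y)-\rho\norm y^2 .
\]
By Fact~\ref{fact:env}, $\Phi$ is concave in $y$ and has $4\rho$-Lipschitz gradient. The gap condition holds because $\Phi(0,y)\le F(0)$ and $\Phi(x,0)\ge\inf h$. One evaluation of $\Phi$ and $\nabla\Phi$ takes two queries.

The two proximal points are $x_{1,2}=x-(\nabla_x\Phi\pm\nabla_y\Phi)/(2\rho)$. For some $y_i\in\partial f_i(x_i)$ and $g_i:=y_i+\nabla h(x_i)$, we have
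\[
\nabla_x\Phi=\tfrac12(g_1+g_2),\qquad \nabla_y\Phi+2\rho y=\tfrac12(g_1-g_2).
\]
In particular, $\norm{\nabla_y\Phi+2\rho y}\le G+\frac12\norm{\nabla_y\Phi}$.

Let $(x,y)$ be a pair as in the statement. If $\norm y=D$, then $\nabla_y\Phi$ is within $\eps$ of a nonnegative multiple of $y$. The last inequality then gives $G\le3\eps/2$, which is false for small $\eps$. So $y$ is interior and $\norm{\nabla_y\Phi}\le\eps$. Hence $x$ is $(2\eps,\eps/\rho)$-stationary, and Theorem~\ref{thm:main}(i) applies.
\end{proof}

The exponent $5/2$ matches the upper bounds of \cite{LJJ,OLR}.

\subsection{Comparisons with existing works}

\paragraph{Lower bounds.}
Woodworth and Srebro \cite{WS} settled the convex finite-sum problem with proximal oracles. We borrow from them the alternating links with dead zones, the parallel chains, and the adversary for deterministic methods. The gated nonconvex chain and the use of random rotations follow Carmon, Duchi, Hinder and Sidford \cite{CDHS}.

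Convex chains were inserted into nonconvex ones in \cite{LTZJ,ZYGKH} for nonconvex--strongly-concave games. The closest result for KKT points is due to Liu, Lin and Xu \cite{LLX}. For affinely constrained composite problems, they prove a bound of order $\eps^{-2}$ times a matrix condition number. Theorem~\ref{thm:main} gives a higher power of $1/\eps$, although the consensus constraint is perfectly conditioned and the multipliers are bounded.

Among recent works, \cite{LiPan} proves an $\eps^{-4}$ bound for weakly convex functions with a first-order oracle. The paper \cite{PTJ} treats strongly concave finite-sum games with proximal oracles, and \cite{Wu} treats concave finite-sum games. To our knowledge, the bounds of Theorem~\ref{thm:main}(i) for splitting methods are new. Corollary~\ref{cor:game} is a by-product, for which we claim no priority.

\paragraph{Upper bounds.}
Algorithm~\ref{alg} combines known tools: smoothing \cite{BW}, Point-SAGA \cite{CR,De}, and warm-started convex subproblems \cite{LY}. We analyze it in order to match the lower bound in the same model, without a multiplicative logarithm.

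\section{Proof of the lower bound}\label{sec:lower}

We first work at unit scale. The parameters are integers $k\ge2$ and $r\ge1$, an even integer $m\ge2$, and a real number $M\ge1$. Put
\[
\Lambda:=144\,rmM,\qquad \delta_0:=\frac M{96m},\qquad \eps_0:=\frac{\sqrt r}{12},\qquad \eta:=\frac1{4m^{3/2}} .
\]

\subsection{The hard instance}

Let $(e_\alpha)$ be an orthonormal family indexed by $\mathcal I:=[k]\times[r]\times\{0,\dots,2m\}$. In an index $(j,c,l)$, we call $j$ the \emph{block} and $c$ the \emph{lane}. Define the linear functionals
\[
\xi_{j,c,0}:=\ip{e_{j,c,0}}x,\qquad \xi_{j,c,l}:=\sqrt m\,\ip{e_{j,c,l}}x\quad(l\ge1),
\]
\[
a_{j,c}:=\xi_{j,c,0},\qquad t_{j,c}:=\frac1m\sum_{l=m+1}^{2m}\xi_{j,c,l}.
\]
The \emph{heads} $a_{j,c}$ and the \emph{tails} $t_{j,c}$ together form an orthonormal family of functionals.

\paragraph{The convex terms.}
For $1\le l\le2m$, the \emph{link} $(j,c,l)$ has violation
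\[
v_{j,c,l}(x):=\frac1{\sqrt m}\Big(\xi_{j,c,l-1}-\xi_{j,c,l}-\frac1{2m}\Big)_+ .
\]
Write $v_{j,c}:=(v_{j,c,l})_l$ and $v_c:=(v_{j,c,l})_{j,l}$. Summing along the links gives $a_{j,c}-\xi_{j,c,l}\le1+\sqrt2\,m\norm{v_{j,c}}$ for every $l$. Therefore
\begin{equation}\label{eq:stretch}
(a_{j,c}-t_{j,c}-1)_+\le\sqrt2\,m\norm{v_{j,c}} .
\end{equation}

Let $I_1,\dots,I_r\subseteq[n]$ be disjoint sets of a common size $n_0$, with $rn_0\ge n/2$. Each link of lane $c$ is \emph{owned} by at least $n_0/2$ indices of $I_c$, and by no other index. The owners are chosen in Section~\ref{sec:hide}. Set
\[
f_i(x):=\Lambda\Big(\sum_{\text{links }\alpha\text{ owned by }i}v_\alpha(x)^2\Big)^{1/2}.
\]
Each $f_i$ is convex and $2\Lambda$-Lipschitz, and $f_i\ge f_i(0)=0$. For $i\in I_c$ we have $f_i\le\Lambda\norm{v_c}$. Also $\sum_{i\in I_c}f_i^2\ge\frac{n_0}2\Lambda^2\norm{v_c}^2$. Hence
\begin{equation}\label{eq:pen}
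\sum_{i\in I_c}f_i(x)\ge\frac{\Lambda n_0}2\norm{v_c(x)} .
\end{equation}

\paragraph{The smooth term.}
Fix a smooth nondecreasing function $S$ with $S=0$ on $(-\infty,1]$ and $S=1$ on $[2,\infty)$. Define
\[
P(a):=\int_{-\infty}^a\big(S(s+4)-S(s-3)\big)\,ds,\qquad Q(a):=\int_0^a(1-S(s))\,ds .
\]
Then $0\le P\le8$, the derivative $P'$ is nonnegative with compact support, and $P'=1$ on $[-2,4]$. On $[0,\infty)$ we have $0\le Q\le2$ and $0\le Q'\le1$. Moreover, $Q'=1$ on $[0,1]$ and $Q'=0$ on $[2,\infty)$.

Next let
\[
\theta(a,t):=2\theta_1^2-\theta_2^2,\qquad
\theta_1:=\big(a-3-(t-2)_+\big)_+,\quad \theta_2:=\big(a-3-2(t-2)_+\big)_+ .
\]
Here $0\le\theta_2\le\theta_1$, and $\theta_1=\theta_2$ when $t\le2$. So $\theta$ is differentiable, with Lipschitz gradient $(4\theta_1-2\theta_2,\,4\theta_2-4\theta_1)$. It satisfies
\begin{equation}\label{eq:theta}
0\le\theta\le2(a-t-1)_+^2,\qquad \norm{\nabla\theta}^2\le32\,\theta,\qquad
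\theta=(a-3)_+^2\ \text{ if }t\le2 .
\end{equation}
Put $p_0:=1$, $p_j:=\frac1r\sum_cS(t_{j,c})$ and $\Theta_c:=\sum_j\theta(a_{j,c},t_{j,c})$. Define $h:=h_1+h_2+h_3$, where
\[
h_1:=-\sum_{j=1}^kS(4p_{j-1})\sum_{c=1}^rP(a_{j,c}),\quad
h_2:=\frac12\sum_{j,c}(-a_{j,c}-1)_+^2,\quad
h_3:=-M^2\sum_{c=1}^rQ\Big(\frac{\Theta_c}{M^2}\Big).
\]
The term $h_1$ pushes the heads of a block once enough tails of the previous block have moved. The term $h_3$ keeps pushing a head that has run ahead of its tail. The cap $Q$ takes effect only when the links are violated by more than a consensus error can explain.

\begin{lemma}\label{lem:reg}
\begin{enumerate}
\item $-(8k+2M^2)r\le h(x)\le\frac12\norm x^2$.
\item $\nabla h$ is Lipschitz with an absolute constant.
\item The gradient of each summand of $h_3$ has norm at most $8M$.
\item $\ip{\nabla h(x)}x\ge-B_0$ for a constant $B_0=B_0(k,r,M)$.
\end{enumerate}
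\end{lemma}

\begin{proof}
Part (i) follows from the bounds on $P$ and $Q$. By \eqref{eq:theta}, $\norm{\nabla\Theta_c}^2\le32\Theta_c$. Since $Q'(\Theta_c/M^2)=0$ when $\Theta_c\ge2M^2$, this gives (iii).

For (ii), regard $h$ as a function of the heads and tails. Within each of $h_1,h_2,h_3$, the summands depend on disjoint sets of variables. It therefore suffices to treat one summand. The case of $h_2$ is clear.

For $h_1$, the function $p_{j-1}$ has gradient $O(r^{-1/2})$ and Hessian $O(r^{-1})$. The function $\sum_cP(a_{j,c})$ has size $O(r)$, gradient $O(r^{1/2})$ and Hessian $O(1)$. By the product rule, the $j$th summand has Hessian $O(1)$.

For $h_3$, the map $Q'(\Theta_c/M^2)\nabla\Theta_c$ is locally Lipschitz. Almost everywhere, its derivative is $Q'\nabla^2\Theta_c+M^{-2}Q''\,\nabla\Theta_c\otimes\nabla\Theta_c$. This is $O(1)$, because $\norm{\nabla\Theta_c}\le8M$ wherever $Q''\ne0$.

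For (iv), each partial derivative of $h_1$ is bounded and vanishes when the corresponding variable is large in absolute value. Next, $\ip{\nabla h_2(x)}x\ge0$. Finally, $\theta$ is positively $2$-homogeneous in $(a-3,t-2)$, so
\[
a\,\partial_a\theta+t\,\partial_t\theta=2\theta+3\partial_a\theta+2\partial_t\theta .
\]
By \eqref{eq:theta}, this is bounded wherever $\Theta_c\le2M^2$.
\end{proof}

\subsection{Fundamental lemma}

\begin{lemma}\label{lem:key}
Every $(3\eps_0,\delta_0)$-stationary point $x$ of $(f_1,\dots,f_n,h)$ satisfies $p_k(x)\ge1/2$.
\end{lemma}

\begin{proof}
Let $x_i,y_i$ be as in Definition~\ref{def:stat}, and put $w:=\nabla h(x)+\bar y$. Suppose that $p_k(x)<1/2$, and let $j$ be the first index with $p_j(x)<1/2$. Then $S(4p_{j-1})=1$, and more than $r/2$ lanes have $t_{j,c}<2$.

Since $\sum_i\norm{x_i-x}^2\le2rn_0\delta_0^2$, at most $r/4$ lanes have $\sum_{i\in I_c}\norm{x_i-x}^2>8n_0\delta_0^2$. By the Cauchy--Schwarz inequality, more than $r/4$ lanes therefore satisfy
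\begin{equation}\label{eq:good}
t_{j,c}<2\qquad\text{and}\qquad\sum_{i\in I_c}\norm{x_i-x}\le3n_0\delta_0 .
\end{equation}
Fix such a lane. Let $w_c$ be the projection of $w$ onto the span of the vectors of this lane. We claim that $\norm{w_c}^2\ge1/3$.

\smallskip\noindent\emph{Case 1: $\Theta_c\le M^2$.}
Let $e:=e_{j,c,0}+m^{-1/2}\sum_{l\ge1}e_{j,c,l}$, so that $\norm e^2=3$. Translation by $e$ increases every $\xi_{j,c,l}$ by one. Each $f_i$ is therefore constant along $e$, and $\ip{y_i}e=0$.

The function $h_1$ is nonincreasing in every tail, and $Q'(\Theta_c/M^2)=1$. Write $a=a_{j,c}$. By \eqref{eq:theta} and $t_{j,c}<2$,
\[
\ip we=\ip{\nabla h(x)}e\le-P'(a)-(-a-1)_+-2(a-3)_+\le-1 .
\]
The last step uses the first term for $a\in[-2,4]$, the second for $a<-2$, and the third for $a>4$. This proves the claim in Case~1.

\smallskip\noindent\emph{Case 2: $\Theta_c>M^2$.}
By \eqref{eq:stretch} and \eqref{eq:theta}, $\Theta_c\le4m^2\norm{v_c}^2$. Hence $\norm{v_c}>M/(2m)=48\delta_0$. Define
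\[
e:=\sum_{j'=1}^k\sum_{l=1}^{2m}\Big(\sum_{l'=1}^{l}v_{j',c,l'}(x)\Big)e_{j',c,l}.
\]
Then $0<\norm e\le2m\norm{v_c}$ and $v_c(x+e)=0$.

For $i\notin I_c$ we have $\ip{y_i}e=0$. For $i\in I_c$, convexity and the Lipschitz bound give
\[
\ip{y_i}e\le f_i(x_i+e)-f_i(x_i)\le-f_i(x)+4\Lambda\norm{x_i-x}.
\]
Using \eqref{eq:pen}, \eqref{eq:good} and $n_0/n\ge1/(2r)$, we obtain
\[
\ip{\bar y}e\le\frac{\Lambda n_0}n\Big(12\delta_0-\frac{\norm{v_c}}2\Big)
\le-\frac{\Lambda\norm{v_c}}{8r}\le-9M\norm e .
\]
The direction $e$ fixes all heads and decreases no tail, so $\ip{\nabla(h_1+h_2)(x)}e\le0$. It affects only one summand of $h_3$, so $\ip{\nabla h_3(x)}e\le8M\norm e$ by Lemma~\ref{lem:reg}(iii). Thus $\ip we\le-M\norm e$, and $\norm{w_c}\ge M\ge1$.

\smallskip
The lanes span orthogonal subspaces. Hence $\norm w^2>r/12>(3\eps_0)^2$, a contradiction.
\end{proof}

\subsection{Localization}

We now make queries of large norm uninformative. Let $\omega(s):=1-S(s-1)$ and $K_0:=1+2\max S'$. For $R>0$, define
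\begin{equation}\label{eq:loc}
\tilde f_i(x):=\max\{f_i(x),\,4\Lambda(\norm x-3R)\},\qquad
\tilde h(x):=\omega\Big(\frac{\norm x}R\Big)h(x)+K_0(\norm x-R)_+^2 .
\end{equation}
On $\{\norm x>6R\}$, these functions depend neither on the vectors $e_\alpha$ nor on the owners.

\begin{lemma}\label{lem:loc}
There are an absolute constant $\ell\ge1$ and a radius $R=R(n,k,r,m,M)\ge\sqrt r$ such that:
\begin{enumerate}
\item each $\tilde f_i$ is convex and $4\Lambda$-Lipschitz, with $\tilde f_i\ge\tilde f_i(0)=0$;
\item $\nabla\tilde h$ is $\ell$-Lipschitz, and $\tilde h(0)-\inf\tilde h\le(8k+2M^2)r$;
\item every $(\eps_0,\delta_0)$-stationary point $x$ of $(\tilde f_1,\dots,\tilde f_n,\tilde h)$ has $\norm x<2R$ and $p_k(x)\ge1/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) is clear, and the gap bound follows from Lemma~\ref{lem:reg}(i). For large $R$, we have $|h|=O(R^2)$ and $\norm{\nabla h}=O(R)$ on the ball of radius $3R$, with absolute constants. The cutoff vanishes outside this ball. Its gradient is $O(R^{-1})$ and its Hessian is $O(R^{-2})$. This proves (ii).

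For (iii), let $x_i,y_i$ be as in Definition~\ref{def:stat}, and put $\tilde w:=\nabla\tilde h(x)+\bar y$. Suppose that $\norm x\ge2R$. Lemma~\ref{lem:reg}(i) and (iv) give
\[
\ip{\nabla\tilde h(x)}x\ge-B_0-\tfrac32(\max S')\norm x^2+K_0\norm x^2\ge\norm x^2-B_0 .
\]
Since $\norm{\bar y}\le4\Lambda$, this contradicts $\norm{\tilde w}\le\eps_0$ when $R$ is large.

So $\norm x<2R$. If $R>\sqrt n\,\delta_0$, then $\norm{x_i}<3R$ for all $i$. Hence $y_i\in\partial f_i(x_i)$, and
\[
\tilde w=\nabla h(x)+\bar y+\lambda x
\]
for some $\lambda\ge0$, with $\lambda=0$ if $\norm x\le R$. By convexity, $\ip{y_i}{x_i}\ge f_i(x_i)\ge0$, so $\ip{\bar y}x\ge-2\Lambda\delta_0$. Taking the inner product with $x$ gives
\[
\lambda\norm x^2\le\eps_0\norm x+B_0+2\Lambda\delta_0 .
\]
For large $R$, it follows that $\norm{\lambda x}\le2\eps_0$. Thus $x$ is $(3\eps_0,\delta_0)$-stationary for the original functions, and Lemma~\ref{lem:key} applies.
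\end{proof}

\subsection{Choice of parameters}

For randomized methods take $r:=\lfloor n/2\rfloor$ and $n_0:=2$. For deterministic methods take $r:=1$ and $n_0:=n$. Let $m$ be the largest even integer not exceeding $10^{-4}\sqrt{\kappa/r}$, and put
\[
k:=\Big\lfloor\frac{\rho\Delta}{2880\,\ell\eps^2}\Big\rfloor,\qquad
\sigma:=\frac{12\ell\eps}{\rho\sqrt r},\qquad
M:=\max\Big\{1,\frac{96m\delta}\sigma\Big\}.
\]
By \eqref{eq:range}, $m\ge2$ and $k\ge2$ if $C$ is large. The final instance consists of the functions
\begin{equation}\label{eq:final}
x\mapsto\frac{\rho\sigma^2}\ell\tilde f_i(x/\sigma),\qquad x\mapsto\frac{\rho\sigma^2}\ell\tilde h(x/\sigma).
\end{equation}
Its smooth term has $\rho$-Lipschitz gradient. Condition \eqref{eq:range} gives $\sqrt\kappa\le G/\eps$. So the Lipschitz constant of the convex terms is at most
\[
\frac{4\Lambda\rho\sigma}\ell\le\max\{6912\,m\sqrt r\,\eps,\ 55296\,rm^2\rho\delta\}\le G .
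\]
The gap of the smooth term is at most
\[
\frac{\rho\sigma^2}\ell(8k+2M^2)r\le\frac{1440\,\ell k\eps^2}\rho+18432\,rm^2\rho\delta^2\le\frac\Delta2+\frac{G\delta}2\le\Delta .
\]
Thus \eqref{eq:final} has the properties listed in Theorem~\ref{thm:main}(i), and it satisfies Assumption~\ref{ass} in either case.

We have $\rho\sigma\eps_0/\ell=\eps$ and $\sigma\delta_0\ge\delta$. So if $x$ is $(\eps,\delta)$-stationary for \eqref{eq:final}, then Lemma~\ref{lem:loc}(iii) applies to $x/\sigma$. Also $\sigma\sqrt r/2>\eps/\rho$.

Let $N:=\lfloor(k-1)mr/4\rfloor$ in the randomized case and $N:=\lfloor(k-1)mn/4\rfloor$ in the deterministic case. For large $C$, both satisfy $N\ge c\,\nu\sqrt\kappa\,\rho\Delta/\eps^2$. Queries to \eqref{eq:final} correspond to queries to \eqref{eq:loc} by rescaling. It remains to show that, at unit scale, the output after $N$ queries has distance at least $\sqrt r/2$ from
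\[
Z:=\{x:\norm x<2R,\ p_k(x)\ge1/2\}.
\]

\subsection{Hiding the last block}\label{sec:hide}

A \emph{stage} is a tuple $(j;s_1,\dots,s_r)$ with $s_c\in\{0,\dots,m-1\}\cup\{2m\}$, in which at most $r/4$ of the $s_c$ equal $2m$. Its \emph{revealed} indices are those of the blocks before $j$, together with the $(j,c,l)$ for $l\le s_c$. All other indices are \emph{hidden}. Its \emph{frontier links} are the links $(j,c,s_c+1)$ with $s_c<m$.

Let $\Pi$ be the projector onto the span of the revealed vectors. The \emph{truncated instance} is obtained by replacing $f_i$ and $h$ in \eqref{eq:loc} by $f_i\circ\Pi$ and $h\circ\Pi$. It does not depend on the hidden vectors. Parts (i) and (ii) of Lemma~\ref{lem:loc} hold for it with the same proof, so every query has a unique answer on it.

\begin{lemma}\label{lem:local}
Suppose that $i$ owns no frontier link. Then $\tilde f_i$ and $\tilde h$ agree with their truncations on the open set
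\[
U:=\{x:|\ip{e_\alpha}x|<\eta\text{ for all hidden }\alpha\}\cup\{x:\norm x>6R\}.
\]
\end{lemma}

\begin{proof}
On the second set, the claim follows from \eqref{eq:loc}. Let $x$ be in the first set, so that $|\xi_\alpha|<1/(4m)$ for all hidden $\alpha$. A link with two hidden endpoints has zero violation at both $x$ and $\Pi x$. Every other link owned by $i$ has two revealed endpoints. Hence $f_i(x)=f_i(\Pi x)$.

Each head and each tail involves only revealed indices or only hidden ones. In the latter case, its absolute value is below $1/4$. For a hidden tail, $S(t)=0$ and $\theta$ does not depend on $t$. In particular, $p_{j'}\le1/4$ for all $j'\ge j$, so $h_1$ does not involve the hidden heads. A hidden head also contributes zero to $h_2$ and to $\Theta_c$. Hence $h(x)=h(\Pi x)$.
\end{proof}

To \emph{advance lane $c$} means the following. Increase $s_c$ by one. If it reaches $m$, set $s_c:=2m$. If more than $r/4$ lanes now have $s_c=2m$, pass to the stage $(j+1;0,\dots,0)$.

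We define an \emph{ideal run} of the method. It starts at the stage $(1;0,\dots,0)$, and each query is answered from the current truncated instance. The owners and the stages are determined as follows.

\paragraph{Randomized methods.}
In lane $c$, one member of $I_c$ owns the links with odd $l$, and the other owns those with even $l$. Before a query with index $i$ is answered, we advance the lane of $i$ if $i$ owns a frontier link.

After this, $i$ owns no frontier link. Indeed, the next link in the same block has the other parity. If a new block has started, then $i$ owns the even links, since $m$ is even, while the new frontier links have $l=1$. Leaving a block takes more than $mr/4$ queries.

\paragraph{Deterministic methods.}
Links with $l>m$ are owned by all indices. We group the queries into rounds of $\lfloor n/2\rfloor$. The frontier link of a round is owned by exactly those indices that are not queried in that round. There are at least $n/2$ of them. Queries in the round can be answered before the round ends, because a queried index never owns this link.

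At the end of each full round we advance the lane. Links that never become frontier links are owned by all indices. Leaving a block takes $m\lfloor n/2\rfloor>mn/4$ queries.

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
In both ideal runs, the queried index never owns a frontier link, and block $k$ is entirely hidden after $N$ queries. Let $x^1,\dots,x^N$ be the points returned by the oracle, and let $x^{N+1}$ be the output.

Draw $(e_\alpha)$ uniformly among the orthonormal families in a fixed $d$-dimensional subspace, independently of the seed. In the ideal run, the next indices to be revealed are determined by the seed and the vectors already revealed. Conditionally on these data, each hidden vector is therefore uniform on the unit sphere of a subspace of dimension at least $d-|\mathcal I|$. The point $x^q$ is also determined by the seed and the vectors revealed at its stage.

By Markov's inequality and a union bound, the probability that some $x^q$ lies outside the set $U$ of its stage is at most
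\[
\frac{(N+1)\,|\mathcal I|\,(6R)^2}{\eta^2\,(d-|\mathcal I|)} .
\]
Choose $d$ so that this is at most $1/10$.

Consider the complementary event. By Lemma~\ref{lem:local}, the true and truncated functions have the same germs at each queried point $x^q$. For a query of the form \eqref{eq:oracle}, the point $x^q$ therefore solves the true inclusion, whose solution is unique. By induction, the true run equals the ideal run.

On this event, either $\norm{x^{N+1}}>6R$, or $|t_{k,c}(x^{N+1})|<1/4$ for all $c$. In the first case, $\dist(x^{N+1},Z)\ge4R$. In the second case, note that every point of $Z$ has $t_{k,c}>1$ in at least $r/2$ lanes. So $\dist(x^{N+1},Z)\ge\frac34\sqrt{r/2}>\sqrt r/2$.

By averaging, there is one family $(e_\alpha)$ for which the event has probability at least $9/10$ over the seed. For a deterministic method, this family also fixes the owners. This gives the required instance.
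\end{proof}

\section{Concluding remarks}

For subdifferentials whose monotonicity moduli have a negative sum, splitting still finds approximate KKT points. The optimal dimension-free rate is $N^{-2/5}$ for Lipschitz terms and $N^{-1/3}$ without a qualification. Randomization saves a factor of order $\sqrt n$ in the number of queries, while preconditioning saves at most a constant factor.

Theorem~\ref{thm:main} does not cover $\delta<\eps^2/(\rho G)$ or $\kappa<Cn$. It also leaves open whether an oracle that globally minimizes nonconvex subproblems can lower the complexity.

\appendix
\section{Proof of the upper bound}\label{app:upper}

Since $\kappa\ge n$, we have $\gamma\rho\le1/32$ and $s\le L/\rho=32\kappa+3$. In particular, $\beta\ge s$. By Fact~\ref{fact:env}, $\varphi_i$ is $\rho$-strongly convex with $L$-Lipschitz gradient. The function $\psi$ is $2\rho$-strongly convex with $4\rho$-Lipschitz gradient. In both cases of Assumption~\ref{ass},
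\[
F_\gamma(0)\le F(0),\qquad F_\gamma(0)-\inf F_\gamma\le2\Delta .
\]

Up to a rescaling of its argument, $\prox_{\tau\varphi_i}$ is a proximal map of $f_i^\gamma$ with stepsize $\tau/(1+3\rho\tau)<1/(3\rho)$. By Fact~\ref{fact:env}(iii), it costs one query. The algorithm therefore makes $O(n+b\beta(T+\log\kappa))$ queries. Since $b\beta=O(\nu\sqrt\kappa)$ and $n\le\nu\sqrt\kappa$, this is the stated count.

Let $p(z)$ be the solution of $\nabla\bar\varphi(p)=\nabla\psi(z)$, and put
\[
u^*(z):=\big(p(z),\nabla\varphi_1(p(z)),\dots,\nabla\varphi_n(p(z))\big).
\]

\begin{lemma}[cf.\ \cite{CR,De}]\label{lem:saga}
If $u'$ is obtained from $u$ by $J$ steps with anchor $z$, then
\[
\E\norm{u'-u^*(z)}^2\le2e^{-J/(2\beta)}\norm{u-u^*(z)}^2 .
\]
\end{lemma}

\begin{proof}
Write $u^*(z)=(p,g_1^*,\dots,g_n^*)$, $X:=\norm{x-p}^2$ and $Y:=\frac1n\sum_i\norm{g_i-g_i^*}^2$. Define $x_i$ by \eqref{eq:step} for every $i\in[n]$, and let $\hat g_i:=\nabla\varphi_i(x_i)$. Then
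\[
x_i-p+\tau(\hat g_i-g_i^*)=x-p+\tau\big(g_i-g_i^*-(\bar g-\bar g^*)\big).
\]
The mean square of the right side is at most $X+\tau^2Y$. By strong monotonicity and cocoercivity,
\[
2\ip{x_i-p}{\hat g_i-g_i^*}\ge\rho\norm{x_i-p}^2+L^{-1}\norm{\hat g_i-g_i^*}^2 .
\]
With $\zeta:=\tau^2+\tau/L$, it follows that
\[
\avg\Big((1+\tau\rho)\norm{x_i-p}^2+\zeta\norm{\hat g_i-g_i^*}^2\Big)\le X+\tau^2Y .
\]
Each index is updated with probability $1/s$. So the new values $X^+,Y^+$ satisfy
\[
\E\big[(1+\tau\rho)X^++s\zeta Y^+\big]\le X+(s\zeta-\tau/L)Y .
\]
We have $\tau\rho=1/\beta$ and $s\zeta L/\tau=\beta+s\le2\beta$. Hence $V:=(1+\tau\rho)X+s\zeta Y$ satisfies $\E V^+\le(1-\frac1{2\beta})V$. Finally, $s\zeta=(1+s/\beta)/(L\rho)$, so $V$ lies between $\norm{u-u^*(z)}^2$ and twice this quantity.
\end{proof}

\begin{lemma}\label{lem:outer}
For all $z,z'\in\HH$, with $p=p(z)$,
\begin{enumerate}
\item $\norm{u^*(z)-u^*(z')}^2\le32\norm{z-z'}^2$;
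\item $F_\gamma(p)\le F_\gamma(z')+2\rho\norm{z'-z}^2-\rho\norm{p-z}^2$;
\item $\norm{\nabla F_\gamma(p)}\le4\rho\norm{p-z}$.
\end{enumerate}
Moreover, $\norm{u_0-u^*(0)}^2\le8\Delta/\rho$.
\end{lemma}

\begin{proof}
Let $p'=p(z')$. Both $\rho\norm{p-p'}^2$ and $\frac1{Ln}\sum_i\norm{\nabla\varphi_i(p)-\nabla\varphi_i(p')}^2$ are at most
\[
\ip{\nabla\psi(z)-\nabla\psi(z')}{p-p'}\le4\rho\norm{z-z'}\norm{p-p'} .
\]
This gives (i).

The point $p$ minimizes $\bar\varphi-\psi(z)-\ip{\nabla\psi(z)}{\cdot-z}$. This function lies between $F_\gamma+\rho\norm{\cdot-z}^2$ and $F_\gamma+2\rho\norm{\cdot-z}^2$, which gives (ii). Part (iii) follows from $\nabla F_\gamma(p)=\nabla\psi(z)-\nabla\psi(p)$.

For the last claim, let $p=p(0)$ and $W:=\bar\varphi(0)-\bar\varphi(p)+\ip{\nabla\bar\varphi(p)}p$. By convexity of $\psi$, $W\le F_\gamma(0)-F_\gamma(p)\le2\Delta$. Both $\rho\norm p^2$ and $\frac1{Ln}\sum_i\norm{\nabla\varphi_i(0)-\nabla\varphi_i(p)}^2$ are at most $2W$.
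\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
Put $D_t:=\E\norm{u_t-u^*(z_t)}^2$, $d_t:=\E\norm{p(z_t)-z_t}^2$ and $\Sigma:=\sum_{t<T}D_t$. By Lemma~\ref{lem:saga},
\[
\E\norm{u_{t+1}-u^*(z_t)}^2\le D_t/800 .
\]
Lemma~\ref{lem:outer}(i) then gives
\[
D_{t+1}\le\tfrac2{800}D_t+64\,\E\norm{z_{t+1}-z_t}^2\le\tfrac{130}{800}D_t+128\,d_t .
\]
Apply Lemma~\ref{lem:outer}(ii) with $z=z_t$, taking $z'=p(z_{t-1})$ for $t\ge1$ and $z'=0$ for $t=0$. Summing yields
\begin{equation}\label{eq:descent}
\sum_{t<T}d_t\le\frac{2\Delta}\rho+\frac\Sigma{400},\qquad
\E F_\gamma(p(z_t))\le F(0)+\frac{\rho\Sigma}{400}\quad(t<T).
\end{equation}
Hence $\Sigma\le264\Delta/\rho+\frac{386}{800}\Sigma$, and so $\Sigma\le528\Delta/\rho$.

Let $t$ be the selected index, and put $D_*:=\E\norm{u_t-u^*(z_t)}^2$. If $b=1$, then $D_*=\Sigma/T$. If $b=n$, then for every $t'$ the number $\norm{u_{t'+1}-u_{t'}}$ lies between $(1-800^{-1/2})\sqrt{D_{t'}}$ and $(1+800^{-1/2})\sqrt{D_{t'}}$. In both cases,
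\[
D_*\le\frac{700\Delta}{\rho T}\le\frac{\eps^2}{100\rho^2}.
\]
By Lemma~\ref{lem:saga}, the output $x$ satisfies $\E\norm{x-p(z_t)}^2\le(\rho/L)^2D_*$. Since $\nabla F_\gamma$ is $L$-Lipschitz, Lemma~\ref{lem:outer}(iii) and \eqref{eq:descent} give
\[
\E\norm{\nabla F_\gamma(x)}^2\le25\rho^2D_*\le\frac{\eps^2}4,\qquad
\E F_\gamma(x)\le\E F_\gamma(p(z_t))+5\rho D_*\le F(0)+2\Delta .
\]

Take $x_i:=\prox_{\gamma f_i}(x)$ and $y_i:=\nabla f_i^\gamma(x)\in\partial f_i(x_i)$. Then $\nabla h(x)+\bar y=\nabla F_\gamma(x)$. In Case~I, $\norm{x_i-x}\le\gamma G\le\delta$. In Case~II,
\[
\E\Big[\avg\norm{x_i-x}^2\Big]\le2\gamma\Big(\E F_\gamma(x)-\inf h-\avg\inf f_i\Big)\le6\gamma\Delta\le\frac{\delta^2}4 .
\]
For $b=1$, Markov's inequality shows that $x$ is $(\eps,\delta)$-stationary with probability at least $1/2$. For $b=n$, the same bounds hold without expectations.
\end{proof}

\end{document}
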